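\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Many bodies and hard choices:\\ the limits of single-head reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liberatore's reconstruction algorithm makes a definite Horn formula single-head, when possible, by listing minimal bodies and attaching them to heads. Both operations are bounded from below. Some single-head formulae on $n$ variables have $\Omega(1.636^n)$ minimal bodies for one head, and the algorithm lists them all; acyclic single-head formulae have $O(1.619^n)$. The same example raises the lower bound on the maximum number of minimal feedback vertex sets of a directed graph from $1.5448^n$ to $\Omega(1.636^n)$. Attaching bodies to the $h$ heads of one iteration is NP-complete when the rest of the formula need not be single-head. Up to polynomial factors it can be done in time $9^h$, but not in time $2^{o(h)}$ unless the exponential time hypothesis fails. Equivalence to a formula with at most $k$ clauses per head is NP-complete for every fixed $k\geq 2$.
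\end{abstract}

\section{Introduction}

Logical forgetting drops some variables from a formula and keeps what the formula says about the others~\cite{LR94,LLM03}. In a definite Horn formula it can be done by substitution: a variable gives way to the body of a clause that derives it. Several clauses for the same variable multiply the possibilities, and the result may be exponentially large. The single-head restriction prevents this by allowing at most one clause per head~\cite{Lib20a}.

A formula that violates the restriction may be equivalent to one that obeys it. Liberatore gave two algorithms for finding such a form. The first is polynomial, but may miss it~\cite{Lib20b}. The second, the reconstruction algorithm, never does~\cite{Lib20c}. It groups the bodies by equivalence and devotes an iteration to each group. An iteration performs two expensive operations: it lists the minimal bodies of certain heads, and it tries the ways of attaching these bodies to the heads.

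That article ascribes the cost to cycles of clauses, and asks whether an iteration can be computed in polynomial time. It also suggests two relaxations: leaving a troublesome group unchanged and continuing with the others, and tolerating some repeated heads. The present article shows how much can be expected from these directions.

The first result is about the list. An arbitrary definite Horn formula may give a variable almost $2^n$ minimal bodies, but does so with exponentially many clauses. A single-head formula has at most $n$ clauses. It may still give a variable $\Omega(1.636^n)$ minimal bodies (Theorem~\ref{many} and Corollary~\ref{listed}). Without cycles the number is $O(\varphi^n)$, where $\varphi=1.618\ldots$ is the golden ratio, and it can still be exponential (Theorem~\ref{acyclic}). Cycles are therefore not needed for the explosion, but they strictly increase its base.

This count has been studied under another name. The bodies in the example are the minimal feedback vertex sets of a directed graph. The best published lower bound on their maximum number appears to be $21^{n/7}\approx 1.5448^n$, obtained by Gaspers and Mnich from copies of the Paley tournament on seven vertices~\cite{GM13}. Tournaments have at most $1.5949^n$~\cite{MT16}, so the example proves that general directed graphs have exponentially more. For comparison, the lower bound of Fomin et al.\ for undirected graphs is $105^{n/10}\approx 1.5926^n$~\cite{FGPR08}.

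Such bounds usually come from independent copies of a small graph. Here the copies are tied together by forgetting: two formulae exchange the heads of two clauses, and these heads are then forgotten. The count is roughly halved, but two variables disappear. The trade is favorable whenever the base of the exponential exceeds $\sqrt2$. On graphs, the operation is Cunningham's split composition~\cite{Cun82}. That tying parts together can beat a plain product was shown for minimal separators by Gaspers and Mackenzie~\cite{GM15}, with a different construction.

The second result is about the attachment. Deciding whether one iteration can be made single-head is NP-complete, even when few bodies need to be considered (Theorem~\ref{hard}). With $h$ heads the problem takes time $9^h$ times a polynomial (Theorem~\ref{fast}), and the exponent cannot be made sublinear under the exponential time hypothesis. The hard instances repeat heads in the earlier groups. They concern the iteration as a problem of its own, and the first relaxation. They do not prove single-head equivalence NP-hard.

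The third result is about the other relaxation. Once two clauses per head are allowed, or any larger fixed number, the existence of an equivalent formula is NP-complete (Theorem~\ref{two}). The least such number is the conclusion-degree of Defrain, Ohana and Vilmin~\cite{DOV25}. Minimizing the total number of clauses has long been known to be hard~\cite{ADS86}, and Hamiltonicity has been used in its study~\cite{BCK13,SST17}. It is used here too, for a bound that applies to each head separately.

Section~\ref{sofar} collects definitions and known results. Section~\ref{crowd} builds the formulae with many bodies. Section~\ref{each} settles the complexity of an iteration, and Section~\ref{heads} that of allowing more than one clause per head.

\section{The story so far}
\label{sofar}

A formula is a finite set of definite Horn clauses $P\to x$ with $x\notin P$. The set $P$ is the body and may be empty; $x$ is the head. A formula is \emph{$k$-head} if each variable heads at most $k$ clauses, and \emph{single-head} if it is $1$-head.

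A set of variables is \emph{closed} under $F$ if it contains the head of every clause whose body it contains. The least closed superset of $A$ is $BCN(A,F)=\{x\mid F\models A\to x\}$, and forward chaining computes it. A \emph{minimal body} of $x$ is an inclusion-minimal set $K$ such that $x\notin K$ and $F\models K\to x$. The clause $K\to x$ is then a prime implicate of $F$.

The remaining notation is from the article on reconstruction~\cite{Lib20c}. The relation $A\leq_F B$ means $F\models B\to A$. Its strict part is $<_F$ and its equivalence is $\equiv_F$.
\begin{align*}
RCN(B,F)&=\{x\mid F\models (BCN(B,F)\setminus\{x\})\to x\}\\
UCL(B,F)&=\{P\to x\in F\mid P\leq_F B\}\\
SCL(B,F)&=\{A\to x\mid x\notin A,\ F\models A\to x,\ A<_F B\}\\
BCL(B,F)&=\{A\to x\mid x\notin A,\ F\models A\to x,\ A\equiv_F B\}\\
SFREE(B,F)&=\{x\mid x\text{ heads no clause of }SCL(B,F)\}\\
HEADS(B,F)&=RCN(B,F)\cap SFREE(B,F)\\
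HCLOSE(H,F)&=\{K\to x\mid x\in H,\ K\text{ is a minimal body of }x\text{ in }F\}
\end{align*}

The reconstruction algorithm visits the classes of equivalent bodies of $F$ in increasing order. For the class of $B$ it computes $HCLOSE(HEADS(B,F),UCL(B,F))$, prunes this list, and searches for a set of the following kind.

\begin{definition}
A \emph{single-head iteration} for $B$ and $F$ is a single-head set $IT\subseteq BCL(B,F)$ with heads in $SFREE(B,F)$ such that $SCL(B,F)\cup IT\models BCL(B,F)$.
\end{definition}

The heads of such a set are in $HEADS(B,F)$. On a single-head formula the search always succeeds, so every class is visited. The implemented version of the algorithm also computes $HCLOSE(RCN(B,F),UCL(B,F))$, which it uses to test the candidates.

Two facts about directed Hamiltonian cycles are needed. Their existence is NP-complete on graphs whose in-degrees and out-degrees are at most two~\cite{Ple79}. On unrestricted graphs with $m$ vertices it cannot be decided in time $2^{o(m)}$ unless the exponential time hypothesis fails~\cite{IPZ01}, \cite[Chapter~14]{CFK15}.

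\section{A crowd of bodies}
\label{crowd}

\subsection{Keys and cycles}

The \emph{graph} of a single-head formula has an arc from $y$ to $x$ when $y$ is in the body of $x$. Conversely, every directed graph without loops is the graph of exactly one single-head formula in which all variables are heads: the body of a vertex is the set of its in-neighbors.

A \emph{key} is a set that entails all variables. A set of vertices is \emph{acyclic} if it contains no directed cycle; its complement is then a \emph{feedback vertex set}. The following observation connects the two notions.

\begin{lemma}
\label{keys}
If $F$ is single-head and all its variables are heads, a set is a key of $F$ if and only if its complement is acyclic.
\end{lemma}

\begin{proof}
If the complement of $K$ is acyclic, its variables follow from $K$ in topological order. If it contains a cycle, the only clause of each variable of the cycle requires the previous one. No variable of the cycle can be the first to be derived.
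\end{proof}

Minimal keys, minimal feedback vertex sets and maximal acyclic sets are therefore equally many. The construction counts the last.

\subsection{Nine variables}

The starting formula is the following. Its variables are arranged in a grid with rows $abc$, $def$ and $ghi$.
\[
N=\left\{
\begin{array}{lll}
dhi\to a, & egi\to b, & fgh\to c,\\
bcg\to d, & ach\to e, & abi\to f,\\
aef\to g, & bdf\to h, & cde\to i
\end{array}
\right\}
\]
In coordinates modulo three, the vertex in row $s$ and column $j$ is $(s,j)$. There is a \emph{forward} arc from $(s,j)$ to $(s+1,k)$ for each $k\neq j$, and a \emph{backward} arc from $(s+1,j)$ to $(s,j)$. Two vertices in the same row are not adjacent. Two vertices in different rows are joined by exactly one arc.

\begin{lemma}
\label{nine}
The graph of $N$ has $63$ maximal acyclic sets of four vertices. Every vertex is in $28$ of them and outside $35$.
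\end{lemma}

\begin{proof}
Three shapes are cycles. A \emph{column} is a cycle of three backward arcs. A \emph{transversal}, three vertices in different rows and different columns, is a cycle of three forward arcs. A \emph{rectangle}, the intersection of two rows with two columns $j$ and $k$, is the cycle $(s,j),(s+1,k),(s,k),(s+1,j)$.

Every set of five vertices contains one of these shapes. The cases depend on how it is divided among the rows.
\begin{itemize}
\item Three and two: the set contains a rectangle.
\item Three, one and one: the full row completes the two other vertices to a column if they share a column, and to a transversal otherwise.
\item Two, two and one: if the two pairs occupy the same columns they form a rectangle. Otherwise they occupy columns $\{j,k\}$ and $\{j,l\}$ with $j,k,l$ distinct. The fifth vertex completes a column if it is in column $j$, and a transversal if it is in column $k$ or $l$.
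\end{itemize}
As a result, all acyclic sets of four vertices are maximal. They are counted by removing the cyclic ones from the total $\binom94=126$.

There are no cycles of length two. A cycle of length three takes a vertex from each row, and its arcs are all forward or all backward. It is one of the three columns or six transversals. Two of these nine triangles share at most one vertex, so exactly $9\cdot 6=54$ sets of four vertices contain one.

Any other cyclic set of four vertices is a cycle without chords, since a chord would close a directed triangle. It has two pairs of non-adjacent vertices, hence two vertices in a row $s$ and two in row $s+1$. If the pairs do not occupy the same columns, some vertex of the first has no incoming arc within the set, which is impossible. The set is thus one of the nine rectangles.

The acyclic sets of four vertices are $126-54-9=63$. Translations of the coordinates preserve the arcs and take any vertex to any other. Each vertex is therefore in $63\cdot4/9=28$ of these sets.
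\end{proof}

Independent copies of $N$ give $63^{n/9}\approx 1.5846^n$ minimal keys. This is already more than $21^{n/7}$, but less than $\varphi^n$.

\subsection{Crossed heads}

Two single-head formulae on disjoint variables can be joined by exchanging two heads and forgetting them. An example is given by $\{a\to b,\ b\to u,\ u\to a\}$ and $\{c\to d,\ d\to v,\ v\to c\}$. The exchange of $u$ and $v$ turns their clauses into $b\to v$ and $d\to u$. Forgetting $u$ and $v$ leaves $\{a\to b,\ b\to c,\ c\to d,\ d\to a\}$. The result is again single-head.

\begin{definition}
Let $D_1$ and $D_2$ be disjoint directed graphs without loops, and let $v_i$ be a vertex of $D_i$. Their \emph{crossing} at $v_1$ and $v_2$ is their union without $v_1$ and $v_2$, plus an arc from every in-neighbor of $v_1$ to every out-neighbor of $v_2$, and an arc from every in-neighbor of $v_2$ to every out-neighbor of $v_1$.
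\end{definition}

A cycle through the new arcs needs a path on each side. One side may keep its paths, provided that the other breaks them all. The freedom of choosing which side does so is the source of the gain.

\begin{lemma}
\label{cross}
Let $X_i$ be a maximal acyclic set of $D_i$ for $i=1,2$, and let exactly one of $v_1\in X_1$ and $v_2\in X_2$ hold. Then $(X_1\cup X_2)\setminus\{v_1,v_2\}$ is a maximal acyclic set of the crossing. Different pairs $X_1,X_2$ give different sets.
\end{lemma}

\begin{proof}
A set $Y_i$ of vertices of $D_i$ other than $v_i$ is called \emph{linked} if it contains a path, possibly of one vertex, from an out-neighbor of $v_i$ to an in-neighbor of $v_i$. Equivalently, $Y_i\cup\{v_i\}$ contains a cycle of $D_i$ through $v_i$.

A cycle of the crossing that uses a new arc visits both sides, and each of its maximal stretches on one side is such a path. Conversely, one such path on each side forms a cycle with two new arcs. Therefore, $Y_1\cup Y_2$ is cyclic in the crossing if and only if $Y_1$ is cyclic, $Y_2$ is cyclic, or both are linked.

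By symmetry, let $v_1\in X_1$ and $v_2\notin X_2$. Let $Y_1=X_1\setminus\{v_1\}$ and $Y_2=X_2$. The set $Y_1$ is not linked because $X_1$ is acyclic. The set $Y_2$ is linked because it is acyclic while $X_2\cup\{v_2\}$ is not. Their union is acyclic.

Let $y$ be a vertex of the crossing outside this union. If it comes from $D_2$, then $Y_2\cup\{y\}$ is cyclic by the maximality of $X_2$. If it comes from $D_1$, then $X_1\cup\{y\}$ contains a cycle. Either this cycle avoids $v_1$ and $Y_1\cup\{y\}$ is cyclic, or it passes through $v_1$ and $Y_1\cup\{y\}$ is linked like $Y_2$. Adding $y$ creates a cycle in all cases, which proves maximality.

The union determines $Y_1$ and $Y_2$. It also determines which of them is not linked, hence which of $v_1$ and $v_2$ has to be put back to recover $X_1$ and $X_2$.
\end{proof}

The lemma is used as a counting rule. Let $D_i$ have $n_i$ vertices and a family of maximal acyclic sets of $\alpha_i$ vertices each, of which $p_i$ contain $v_i$ and $q_i$ do not. The crossing has $n_1+n_2-2$ vertices, and a family of
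\[
p_1q_2+q_1p_2
\]
maximal acyclic sets of $\alpha_1+\alpha_2-1$ vertices each.

\subsection{Again and again}

The rule pays most when one of the two vertices tends to be in the sets and the other tends to be out. The vertices of $N$ are more often out. A triangle supplies the opposite bias.

\begin{lemma}
\label{seventeen}
Some graph of $17$ vertices has a vertex $r$ and a family of maximal acyclic sets of $8$ vertices each, of which $1960$ contain $r$ and $1225$ do not.
\end{lemma}

\begin{proof}
A directed triangle on $r,u,w$ is crossed with a copy of the graph of $N$ at $u$, and the result is crossed with another copy at $w$. This gives $3+7+7=17$ vertices and sets of size $2+3+3=8$.

The maximal acyclic sets of the triangle are its three pairs. By Lemmas~\ref{nine} and~\ref{cross}, a crossing extends a set in $35$ ways if the set contains the crossed vertex, and in $28$ ways otherwise. The pairs $\{r,u\}$ and $\{r,w\}$ give $35\cdot28$ sets each. The pair $\{u,w\}$ gives $35\cdot35$.
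\end{proof}

All sets in a family have the same size. This fixes how often the average vertex occurs in them, so a good place for the next crossing always exists.

\begin{theorem}
\label{many}
For every $t\geq0$, some directed graph without loops on $15t+9$ vertices has at least $63\cdot1617^t$ minimal feedback vertex sets. Consequently, there are directed graphs on $n$ vertices with $\Omega(1.636^n)$ minimal feedback vertex sets, and single-head formulae on $n$ variables with as many minimal keys.
\end{theorem}

\begin{proof}
The induction claim is that some graph on $15t+9$ vertices has a family of $f\geq63\cdot1617^t$ maximal acyclic sets of $7t+4$ vertices each. Lemma~\ref{nine} proves it for $t=0$.

The claim is now assumed for $t$. On average, a vertex is in $f(7t+4)/(15t+9)$ sets of the family. This is less than $7f/15$. Some vertex $v$ is therefore in $p\leq7f/15$ of them. The graph is crossed at $v$ with the graph of Lemma~\ref{seventeen} at $r$. The result has $15$ more vertices, its sets have $7$ more elements, and their number is
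\[
1225\,p+1960\,(f-p)\;=\;1960f-735p\;\geq\;1960f-343f\;=\;1617f.
\]
This is the claim for $t+1$.

Other numbers of vertices are reached by adding at most fourteen isolated ones, which leaves the count unchanged. The asymptotic bound follows from $1.636^{15}<1610$, and Lemma~\ref{keys} transfers it to formulae.
\end{proof}

One more clause makes the reconstruction algorithm list all these keys.

\begin{corollary}
\label{listed}
There are single-head formulae on $n$ variables in which a variable has $\Omega(1.636^n)$ minimal bodies, and on which the reconstruction algorithm generates a clause for each of them.
\end{corollary}

\begin{proof}
Let $V$ be the variables of a formula of Theorem~\ref{many}, and let $F$ be that formula plus $V\to x$ for a new variable $x$. The minimal bodies of $x$ in $F$ are the minimal keys of the original formula.

Since $F$ is single-head, the algorithm reaches an iteration with $B\equiv_F V$. In it, $UCL(B,F)=F$ and $x\in RCN(B,F)$. Every set that entails $x$ without containing it also entails $V$, and is not strictly less than $B$. This proves $x\in SFREE(B,F)$, hence $x\in HEADS(B,F)$. All minimal bodies of $x$ occur in $HCLOSE(HEADS(B,F),UCL(B,F))$.
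\end{proof}

\subsection{Without cycles}

A single-head formula is \emph{acyclic} if its graph is. Such formulae cannot match the previous example. Their minimal bodies are minimal separators, and the golden ratio bound of Fomin and Villanger for undirected separators~\cite{FV12} carries over. The proof below adapts that of Gaspers and Mackenzie~\cite{GM15}.

\begin{theorem}
\label{acyclic}
In an acyclic single-head formula on $n$ variables, every variable has at most $2\varphi^{n-1}$ minimal bodies. For $n=3t+2$ with $t\geq1$, some such formula gives a variable $3^t$ minimal bodies, and the implemented reconstruction algorithm lists them all.
\end{theorem}

\begin{proof}
A new vertex $s$ is added to the graph, with an arc to every variable that is not a head. A variable fails to follow from $K$ exactly when it is outside $K$ and either is not a head or has an in-neighbor that fails to follow. By induction in topological order, this happens exactly when a path from $s$ to it avoids $K$. The minimal bodies of $x$ are thus the minimal sets of other variables that meet all paths from $s$ to $x$.

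Given such a set $K$, let $A$ be the variables reachable from $s$ by paths that avoid $K$. Let $C$ be the variables other than $x$ that reach $x$ by paths that avoid $K$. The sets $A$, $C$ and $K$ are disjoint and do not contain $x$. By minimality, each element of $K$ is on a path from $s$ to $x$ that meets $K$ nowhere else.

A search from $s$ discovers $K$. It repeatedly takes the first unclassified out-neighbor of $s$ or of a variable already placed in $A$, and asks whether it is in $K$. It receives $|K|$ positive answers and $|A|$ negative ones. Each question depends only on the previous answers, and so does termination.

Let the answers be drawn at random, positive with probability $\varphi^{-1}$ and negative with probability $\varphi^{-2}$; these sum to one. The search finds $K$ with probability $\varphi^{-|K|-2|A|}$. This is at least $\varphi^{-(n-1)}$ when $|A|\leq|C|$, so at most $\varphi^{n-1}$ minimal bodies satisfy that inequality. The backward search from $x$ gives the same bound for $|C|\leq|A|$.

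The formula of the second claim is
\[
\{a_i\to b_i,\ b_i\to c_i\mid 1\leq i\leq t\}\cup\{c_1\ldots c_t\to x,\ a_1\ldots a_t\to y\}.
\]
A minimal body of $x$ takes one of $a_i,b_i,c_i$ for each $i$. For $B=\{a_1,\ldots,a_t\}$, the set $UCL(B,F)$ is the whole formula and $x$ is in $RCN(B,F)$. All $3^t$ bodies occur in $HCLOSE(RCN(B,F),UCL(B,F))$.
\end{proof}

\section{One head each}
\label{each}

A long list is not the only obstacle. This section shows that an iteration never needs more bodies than it has heads, and that it is hard nonetheless.

\subsection{What an iteration needs}

The definition of an iteration mentions sets of consequences, which may be exponentially large. Clauses of $F$ can stand in for them, as is done in other forms in the original article~\cite{Lib20c}. Let
\[
S=\{P\to x\in F\mid P<_F B\},\qquad R=\{P\to x\in F\mid P\equiv_F B\}.
\]

\begin{lemma}
\label{small}
The formulae $S$ and $SCL(B,F)$ are equivalent and have the same heads. For every formula $IT$, the condition $SCL(B,F)\cup IT\models BCL(B,F)$ is the same as $S\cup IT\models R$.
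\end{lemma}

\begin{proof}
By definition, $S\subseteq SCL(B,F)$ and $R\subseteq BCL(B,F)$. Forward chaining from a set $A$ only uses clauses whose body is $\leq_F A$. These are in $S$ if $A<_F B$, and in $S\cup R$ if $A\equiv_F B$. Therefore, $S\models SCL(B,F)$ and $S\cup R\models BCL(B,F)$, which prove the equivalence and the last claim. The heads coincide because a formula entails a non-tautological clause only if it has a clause with the same head.
\end{proof}

\subsection{A tour of the bodies}

Let $\Gamma$ be a strongly connected directed graph without loops on the vertices $1,\ldots,m$, where $m\geq2$. Each vertex $i$ is given three variables $a_i,b_i,x_i$. The formula is $F_\Gamma=S\cup R$, where
\begin{align*}
S&=\{a_ix_j\to a_j,\ b_ix_j\to b_j\mid (i,j)\text{ is an arc of }\Gamma\},\\
R&=\{a_ib_i\to x_j\mid (i,j)\text{ is an arc of }\Gamma\}.
\end{align*}
The pair $a_ib_i$ means being at vertex $i$, and $x_j$ is a ticket for entering vertex $j$. The two halves of a pair move by separate clauses, which keeps the bodies of $S$ weak.

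Let $B=\{a_1,b_1\}$. By strong connectivity, every pair $\{a_i,b_i\}$ entails all variables and is equivalent to $B$. A body $\{a_i,x_j\}$ of $S$ only entails $a_j$ besides itself, and similarly for $\{b_i,x_j\}$. The names $S$ and $R$ thus agree with Lemma~\ref{small}, and $HEADS(B,F_\Gamma)=SFREE(B,F_\Gamma)=\{x_1,\ldots,x_m\}$.

A single-head iteration has one ticket for each vertex. It has to hand them out so that every vertex can be reached from every other.

\begin{lemma}
\label{tour}
A single-head iteration for $B$ and $F_\Gamma$ exists if and only if $\Gamma$ has a Hamiltonian cycle.
\end{lemma}

\begin{proof}
Let $\sigma(i)$ be the successor of $i$ in a Hamiltonian cycle, and let $IT=\{a_ib_i\to x_{\sigma(i)}\mid1\leq i\leq m\}$. From any pair $\{a_i,b_i\}$, the formula $S\cup IT$ goes around the cycle and derives all variables. It therefore entails $R$, and $IT$ is a single-head iteration by Lemma~\ref{small}.

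In the other direction, let $IT$ be a single-head iteration. By Lemma~\ref{small}, $S\cup IT$ is equivalent to $F_\Gamma$, and derives all variables from every pair $\{a_i,b_i\}$.

The bodies of $IT$ can be assumed to be such pairs. Let $C\to x_j\in IT$. The set $BCN(C,S)$ does not contain $x_j$, which is neither in $C$ nor a head of $S$. Since $C$ entails $x_j$ in $F_\Gamma$, this set is not closed under $R$, and contains some pair $\{a_i,b_i\}$. The clause $a_ib_i\to x_j$ is in $BCL(B,F_\Gamma)$, and with $S$ it entails $C\to x_j$. It can replace it.

Every pair $\{a_i,b_i\}$ is closed under $S$, so it must be the body of some clause of $IT$. There are $m$ pairs and at most $m$ clauses. As a result, $IT=\{a_ib_i\to x_{\sigma(i)}\mid 1\leq i\leq m\}$ for a permutation $\sigma$.

If $(i,\sigma(i))$ is not an arc, then $\{a_i,b_i,x_{\sigma(i)}\}$ is closed under $S\cup IT$. This is impossible because it contains a pair but not all variables. If $O$ is a cycle of $\sigma$, then $\{a_i,b_i,x_i\mid i\in O\}$ is closed under $S\cup IT$ and contains a pair. It must contain all variables. The permutation is therefore a single cycle made of arcs of $\Gamma$.
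\end{proof}

\begin{theorem}
\label{hard}
Deciding whether a single-head iteration exists for given $B$ and $F$ is NP-complete, even if $F$ is $2$-head and all its bodies have two variables. Unless the exponential time hypothesis fails, the problem for arbitrary $F$ cannot be solved in time $2^{o(h)}$ times a polynomial, where $h=|HEADS(B,F)|$.
\end{theorem}

\begin{proof}
A single-head iteration has at most one clause per variable, and Lemma~\ref{small} allows checking it in polynomial time. This proves membership in NP.

Hardness follows from Lemma~\ref{tour}, since loops can be discarded and a graph that is not strongly connected has no Hamiltonian cycle. Each of $a_j$, $b_j$ and $x_j$ heads as many clauses as the in-degree of $j$, which can be bounded by two. The last claim follows from $h=m$.
\end{proof}

The repeated heads of $S$ make the basic algorithm fail before it reaches $B$. The variant that leaves a failed group unchanged does reach it. It then has to find a Hamiltonian cycle, although it only needs to consider $m$ bodies.

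\subsection{Cycles of cycles}

Trying all attachments of $m$ bodies to $h$ heads takes $m^h$ attempts. This can be lowered to a single exponential, matching Theorem~\ref{hard} up to a constant in the exponent. The method combines dynamic programming over subsets~\cite{HK62} with the repeated contraction of cycles familiar from optimum branchings~\cite{Edm67}.

The formula $F$ and the set $B$ are again arbitrary. Let $E=BCN(B,F)$ and $H=HEADS(B,F)$. Let $Q_1,\ldots,Q_m$ be the inclusion-minimal sets among those of the form $BCN(P,S)$ where $P$ is a body of $R$ and $BCN(P,S)\neq E$. They are all equivalent to $B$, and are computed in polynomial time. An \emph{attachment} is a list of disjoint subsets $J_1,\ldots,J_m$ of $H$. It stands for the clauses $Q_i\to x$ with $x\in J_i\setminus Q_i$. It \emph{succeeds} if $S$ and these clauses derive $E$ from every $Q_i$.

\begin{lemma}
\label{normal}
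A single-head iteration exists if and only if some attachment succeeds. The clauses of a successful attachment are such an iteration, and their existence implies $m\leq|H|$.
\end{lemma}

\begin{proof}
If $A\equiv_F B$, then $BCN(A,S)$ either equals $E$ or contains some $Q_i$. Indeed, if it differs from $E$ it is not closed under $F$. The clause it violates has its body $P$ within $E$ and is not in $S$, so it is in $R$. The set $BCN(P,S)$ is contained in $BCN(A,S)$, differs from $E$, and contains some $Q_i$.

A successful attachment therefore derives $E$ from every set equivalent to $B$, with the help of $S$. Its clauses are in $BCL(B,F)$, and their heads are distinct elements of $H$. They are a single-head iteration.

Conversely, let $C\to x$ be a clause of a single-head iteration. Since $x$ is neither in $C$ nor a head of $S$, it is not in $BCN(C,S)$. This set differs from $E$ and contains some $Q_i$, with $x\notin Q_i$. Replacing $C\to x$ by $Q_i\to x$ loses no consequence in the presence of $S$. Doing so for all clauses gives a successful attachment.

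Each $Q_i$ is closed under $S$, differs from $E$ and contains no other $Q_j$. Success requires $J_i\neq\emptyset$ for every $i$, hence $m\leq|H|$.
\end{proof}

If $m=0$ the empty attachment succeeds. From now on $m\geq1$. For a nonempty $I\subseteq\{1,\ldots,m\}$ and $J\subseteq H$, let
\[
C(I,J)=BCN\Big(J\cup\bigcup_{i\in I}Q_i,\ S\Big).
\]
The pair $(I,J)$ \emph{points} to $(I',J')$ if $C(I,J)$ contains $Q_l$ for some $l\in I'$. Unions and disjointness of pairs are meant in both components. The \emph{blocks} are defined inductively: every pair $(\{i\},J)$ is a block, and so is the union of two or more disjoint blocks that point each to the next in a cycle.

\begin{lemma}
\label{blocks}
Some attachment succeeds if and only if some block $(\{1,\ldots,m\},J)$ has $C(\{1,\ldots,m\},J)=E$.
\end{lemma}

\begin{proof}
For every block $(I,J)$, the variables in $J$ can be attached to the sets $Q_i$ with $i\in I$ so that each of these sets derives $C(I,J)$. This is immediate for $(\{i\},J)$. For a cycle of disjoint blocks, their attachments are united. A derivation that starts in one block obtains a set $Q_l$ of the next, and goes around the whole cycle. It then obtains $C(I,J)$ by $S$. This proves one direction.

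For the other, let $J_1,\ldots,J_m$ succeed. The blocks $(\{i\},J_i)$ are merged until one is left. Let $(I,J)$ be one of two or more current blocks. If it points to no other, $C(I,J)$ is closed under $S$ and the attachment: the clauses of the sets $Q_i$ with $i\in I$ have their heads in $J$, and the other clauses of the attachment do not apply. Success then implies $C(I,J)=E$, which contains every $Q_l$, a contradiction.

Every current block thus points to another. Some of them form a cycle, and are replaced by their union. When one block is left, its set $C(I,J)$ is closed under $S$ and the attachment, and equals $E$.
\end{proof}

\begin{theorem}
\label{fast}
A single-head iteration for $B$ and $F$ can be found, or shown not to exist, in time $9^h$ times a polynomial, where $h=|HEADS(B,F)|$.
\end{theorem}

\begin{proof}
By Lemma~\ref{normal}, the answer is negative if $m>h$. Otherwise, all blocks are computed with the help of an auxiliary table. The entry $T(I,J,i,l)$ tells whether $(I,J)$ is the union of a sequence of disjoint blocks, each pointing to the next, such that the first has $i$ among its indices and the set $C$ of the last contains $Q_l$.

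A \emph{split} of $(I,J)$ is a way of writing it as the union of disjoint pairs $(I',J')$ and $(I'',J'')$ with $I'$ and $I''$ nonempty. The definitions give two rules.
\begin{itemize}
\item $(I,J)$ is a block if and only if $|I|=1$, or $T(I',J',i,j)$ and $T(I'',J'',j,i)$ hold for some split and some $i,j$.
\item $T(I,J,i,l)$ holds if and only if $(I,J)$ is a block with $i\in I$ and $Q_l\subseteq C(I,J)$, or $T(I',J',i,j)$ and $T(I'',J'',j,l)$ hold for some split and some $j$.
\end{itemize}
They are applied in order of increasing $|I|$. All pairs together have at most $3^m3^h\leq9^h$ splits, each requiring polynomial work. Lemma~\ref{blocks} gives the answer, and retracing the rules gives the attachment.
\end{proof}

\section{A second head}
\label{heads}

A formula with two clauses per head is the obvious fallback when one is not enough. Finding it is hard. The reduction of the previous section already shows why, once all spare room is filled by clauses that no equivalent formula can avoid.

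\begin{theorem}
\label{two}
For every fixed $k\geq2$, deciding whether a definite Horn formula is equivalent to a $k$-head formula is NP-complete. It remains so for $(k+1)$-head inputs whose bodies have at most two variables.
\end{theorem}

\begin{proof}
A $k$-head formula on $n$ variables has at most $kn$ clauses, and equivalence of Horn formulae is polynomial. The problem is in NP.

Let $\Gamma$ be as in Lemma~\ref{tour}, with in-degrees at most two. A set $Z$ of padding clauses $p\to z$ is added to $F_\Gamma$, each with its own new variable $p$. They are chosen so that, in $S\cup Z$, each $a_j$ and each $b_j$ heads exactly $k$ clauses and each $x_j$ heads exactly $k-1$. The formula $F=S\cup R\cup Z$ is $(k+1)$-head.

If $\Gamma$ has a Hamiltonian cycle, Lemma~\ref{tour} gives a single-head iteration $IT$. The formula $S\cup IT\cup Z$ is $k$-head and equivalent to $F$.

Conversely, let $G$ be a $k$-head formula equivalent to $F$. It is first shown to contain every clause $P\to z$ of $S\cup Z$. In $F$, the closure of $P$ is $P\cup\{z\}$, and every proper subset of $P$ is closed. The same holds in $G$ by equivalence. The derivation of $z$ from $P$ in $G$ is then a single step, by a clause whose body is contained in $P$ and is not a proper subset of it.

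No room is left in $G$ for other clauses of head $a_j$ or $b_j$. No clause of $G$ has a padding variable as its head, since $F$ entails none. The rest of $G$ comprises at most one clause for each $x_j$. Let $IT$ be the ones among these whose bodies contain no padding variable.

Forward chaining from variables of $F_\Gamma$ never produces a padding variable. It only uses $S\cup IT$ in $G$, and only $F_\Gamma$ in $F$. As a result, $S\cup IT$ entails $R$, and $F_\Gamma$ entails $IT$. A body of $IT$ entails some $x_j$ that it does not contain, which in $F_\Gamma$ requires a clause of $R$. That body entails a pair $\{a_i,b_i\}$, and is equivalent to $B$. By Lemma~\ref{small}, $IT$ is a single-head iteration for $B$ and $F_\Gamma$. By Lemma~\ref{tour}, $\Gamma$ has a Hamiltonian cycle.
\end{proof}

\section{Conclusions}

The two expensive operations of the reconstruction algorithm are limited in different ways. Listing the minimal bodies takes $\Omega(1.636^n)$ steps on some formulae that are single-head to begin with. No faster way of listing helps, because this is the length of the list. The remedy is to do without it, as Theorem~\ref{fast} does. The bound is on the list, and not on the problem of single-head equivalence.

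The attachment is different. Its exhaustive search can be improved to a single exponential in the number of heads. If the earlier groups may repeat heads, the exponential time hypothesis forbids a sublinear exponent. A polynomial method would have to exploit that the earlier groups are single-head, unless $\mathrm{P}=\mathrm{NP}$. Under the same proviso, no complete polynomial method exists for two clauses per head.

The exact growth rate of the number of minimal keys is not determined here. The formula $N$ was the only nontrivial ingredient of the lower bound, and Lemma~\ref{cross} accepts any other. It also changes what makes an ingredient good. A formula with $n$ variables and $f$ minimal keys is worth $f^{1/n}$ in a product. Under crossing it is worth about $(f/2)^{1/(n-2)}$, if the crossed variables are in about half of the keys. Whether some small formula beats $N$ by this measure is an open question.

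\end{document}
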